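\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tg}{\operatorname{tag}}
\newcommand{\MMSA}{\mathrm{MMSA}}
\newcommand{\Read}{\textnormal{\textsc{Read}}}

\title{Decision Trees and Coverings under\\ AND/OR Precedence Constraints of Bounded Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decision trees and set covers in which a test (or set) becomes available once all, or once at least one, of its predecessors have been used. For $m$ tests and a precedence graph of height $t$, we show that unless $\mathrm{P}=\mathrm{NP}$ the best polynomial-time approximation ratio is $m^{1-1/t^{\Theta(1)}}$, up to a factor logarithmic in the number of hypotheses. The main contribution is the lower bound: for every $\epsilon>0$, the factor $m^{1-\epsilon}$ is NP-hard already at constant height.

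The same lower bound holds for \textsc{Minimum Monotone Satisfying Assignment} on circuits of depth $t$. Thus the approximation exponents in the hierarchy of Goldwasser--Motwani and Dinur--Safra tend to one, although each of them is known to be smaller than one. The best published NP-hardness factor, at any depth, is subpolynomial. Our reduction is deterministic. It replaces the long messages of a game by commitments that bind any prover who can afford only a bounded number of circuit inputs.
\end{abstract}

\section{Introduction}

Suppose that one of $n$ hypotheses is correct and that $m$ tests are available for finding it. A test partitions the hypotheses and reports the part containing the correct one. An adaptive testing strategy is a decision tree, and we wish to minimize its worst-case or average depth. Szyfelbein and Dereniowski \cite{SD} studied this task, and the related covering tasks, when a partial order prescribes which tests must precede which. They gave approximation ratios close to $\sqrt m$, and polynomial lower bounds under the Planted Dense Subgraph Conjecture. They asked whether polynomial lower bounds can be based on $\mathrm{P}\ne\mathrm{NP}$, and proposed importing further kinds of constraints from scheduling.

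We take up the two questions together, for the AND/OR precedence constraints of scheduling theory. Here some tests require all of their predecessors, while others require any one of them. For instance, an assay may need a tissue sample that several procedures can supply. Chains of such prerequisites tend to be short, so we measure the constraints by their \emph{height}, the length of the longest chain. We determine, up to the degree of a polynomial, how the approximation exponent approaches one as the height grows.

Our main lower bound uses both kinds of tests. For partial orders we obtain polynomial NP-hardness only for the two budgeted problems of \cite{SD}. The question for their minimization problems remains open.

\subsection{Related Work}

\paragraph{Partial orders.}
McClintock, Mestre and Wirth \cite{MMW} gave an $O(\sqrt m)$-approximation for precedence-constrained \textsc{Min-Sum Set Cover}, and a polynomial lower bound from planted dense subgraphs. The paper \cite{SD} extends both to other covering objectives and to decision trees.

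\paragraph{AND/OR constraints and monotone circuits.}
Goldwasser and Motwani \cite{GM} proposed a hierarchy of AND/OR scheduling problems. Its circuit form is $\MMSA_t$, the problem of satisfying a monotone circuit of depth $t$ with the fewest true inputs \cite{ABMP,DS}. Dinur and Safra \cite{DS} proved that for size $N$ and $t\ge3$ the factor $2^{\log^{1-o(1)}N}$ is NP-hard. They asked whether higher levels are harder or the hierarchy collapses. The PCP of Dinur, Harsha and Kindler \cite{DHK} improves the factor to $N^{1/(\log\log N)^{O(1)}}$. To our knowledge this is the best published NP-hardness, even for unbounded depth.

Published polynomial bounds use stronger assumptions or a different problem. Charikar, Naamad and Wirth \cite{CNW} obtain $N^{1/3-\epsilon}$ for unbounded depth from a planted conjecture. Umans \cite{Umans} treats circuits that compute a monotone function but may contain negations. Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV} approximate $\MMSA_t$ within $\tilde O(N^{1-\frac13 2^{3-\lceil t/2\rceil}})$ for $t\ge4$, and sketch an integrality gap whose exponent tends to one. We show that this limiting behavior holds for all polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$.

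\paragraph{Direct gap reductions.}
Marx \cite{Marx} creates a gap in parameterized $\MMSA$ by hashing the set of true inputs; see also \cite{GLRZ}. We too choose a hash function after the true inputs are fixed. Direct algebraic reductions have recently given polynomial-factor NP-hardness for codes and lattices \cite{Gao,HS}. We do not use those results.

\subsection{Our results and techniques}

Our four problems are the worst-case and average-case decision tree problems, set cover, and min-sum set cover, each with AND/OR precedence constraints. They are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every sufficiently large fixed $t$, each of the four problems on instances of height at most $t$
\begin{enumerate}
\item[(a)] has a polynomial-time $O(m^{1-1/(t+1)}\log n)$-approximation, and
\item[(b)] is NP-hard to approximate within $m^{1-t^{-c}}$, even for $n=2$.
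\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mmsa}
There is an absolute constant $c>0$ such that, for every sufficiently large fixed $t$, it is NP-hard to approximate $\MMSA_t$ within $N^{1-t^{-c}}$.
\end{theorem}

By Theorem~\ref{thm:main}, the ratio achieved at height $t$ is NP-hard to achieve at height $t^{O(1)}$. By Theorem~\ref{thm:mmsa}, the ratio that \cite{CMV} achieves at any level of the $\MMSA$ hierarchy is NP-hard to achieve at some higher level. In this sense neither hierarchy collapses. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
\caption{Bounds for large fixed $t$. The lower bounds assume only $\mathrm{P}\neq\mathrm{NP}$.}\label{tab}
\begin{tabular}{llll}
\toprule
problem & earlier hardness & new hardness & approximation\\
\midrule
AND/OR, height $t$ & $m^{1/(\log\log m)^{O(1)}}$ & $m^{1-t^{-c}}$ & $O(m^{1-1/(t+1)}\log n)$\\
$\MMSA_t$ & $N^{1/(\log\log N)^{O(1)}}$ & $N^{1-t^{-c}}$ & $N^{1-2^{-O(t)}}$ \cite{CMV}\\
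\bottomrule
\end{tabular}
\end{table}

\paragraph{Approximation Results.}
At bounded height, a test that can be performed early has a short sequence of prerequisites that is easy to find. This reduces each problem to its unconstrained version.

\paragraph{Hardness Results.}
We view a monotone circuit as a game in which a challenger moves at AND gates and a prover moves at OR gates. Constant depth and polynomial size allow constantly many moves of logarithmic length. The true inputs are chosen before the play, and we use them to encode \emph{dictionaries}, that is, bounded sets of strings. The challenger can then pick a hash function with no collisions on the dictionary. In this way a short digest commits the prover to a long message, as in Kilian's protocol \cite{Kilian}, but without a cryptographic assumption.

For a formula of size $n$, we first construct a game with replies of $2^{O((\log\log n)^2)}$ words. Three further steps shrink the replies to constantly many words. Composing the resulting circuit with itself amplifies the gap.

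To reach the exponent $1-\epsilon$, each commitment must be binding on dictionaries whose size is an arbitrarily high power of the honest size. So the strings that an honest prover stores must depend on only a small part of the hash key. In the last step the digest must also have constantly many words. We meet both requirements with a graph consisting of many induced matchings, each of which covers almost all of one side.

\subsection{Organization}
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:game} constructs the initial game, and Section~\ref{sec:commit} shortens its replies. Section~\ref{sec:hard} derives the lower bounds.

\section{Preliminaries and problem definitions}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

\paragraph{Precedence constraints.}
An \emph{AND/OR graph} is a directed acyclic graph in which every node other than a source is marked AND or OR. Its \emph{height} is the largest number of arcs on a path. A set of nodes is \emph{feasible} if it contains all in-neighbors of each of its AND nodes and some in-neighbor of each of its OR nodes. A sequence is feasible if each prefix forms a feasible set. A feasible set, taken in topological order, is a feasible sequence.

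\begin{problem}[Decision trees]
The $m$ nodes of an AND/OR graph carry partitions of $n\ge2$ hypotheses, which together distinguish every pair. Find a decision tree that identifies the correct hypothesis and in which every path from the root is feasible. Minimize the maximum depth of a hypothesis (worst case) or the sum of the depths (average case).
\end{problem}

\begin{problem}[Coverings]
The $m$ nodes carry subsets whose union is a universe of $n\ge2$ items. Find a feasible sequence covering the universe. Minimize its length (set cover) or the sum, over the items, of the first position covering the item (min-sum set cover).
\end{problem}

\begin{problem}[$\MMSA_t$]
A circuit has $t$ alternating layers of AND and OR gates, with an AND gate as output. It has $N$ gates and inputs in total. Find a satisfying assignment with the fewest true inputs.
\end{problem}

\paragraph{Hitters.}
The following standard fact is the only substantial external result used for Theorems~\ref{thm:main}(b) and~\ref{thm:mmsa}.

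\begin{lemma}[{\cite[Appendix C]{Goldreich}}]\label{lem:hit}
Given a finite set $U$ and $\gamma,\eta\in(0,1/2]$, one can efficiently map seeds $\rho$ of $O(\log|U|+\log(1/\eta))$ bits to sets $U[\rho]\subseteq U$ of size $O(\log(1/\eta)/\gamma)$ so that the following holds. Each subset of $U$ of density at least $\gamma$ is missed by $U[\rho]$ for at most an $\eta$ fraction of the seeds.
\end{lemma}

By padding, one seed can serve several sets $U$.

\section{Approximation via Unconstrained Problems}\label{sec:alg}

Let $\tau(v)=1$ for a source $v$. For an AND node let $\tau(v)$ be one plus the sum of $\tau$ over its in-neighbors, and for an OR node one plus the minimum. Following the recursion, we can compute a feasible set that contains $v$ and has at most $\tau(v)$ nodes.

\begin{lemma}\label{lem:tau}
If the height is at most $t$ and $v$ belongs to a feasible set of size $i$, then $\tau(v)\le i^t$.
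\end{lemma}
\begin{proof}
We show by induction that $\tau(v)\le i^j$ if all paths ending at $v$ have at most $j$ arcs. This holds for sources. Otherwise $\tau(v)\le1+(i-1)i^{j-1}\le i^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $k=m^{1/(t+1)}$ and form a weighted instance without precedence constraints. Keep the nodes with $\tau(v)\le k^t$, each at cost $k^t$. Add one test that identifies every hypothesis (or one set that covers everything) at cost $m$. Any solution can be simulated in the original instance at no greater cost: a kept node is replaced by its feasible set, and the added one by all nodes.

Conversely, follow an optimal original solution for $\lfloor k\rfloor$ steps and then, if necessary, use the added test or set. By Lemma~\ref{lem:tau} those steps use only kept nodes. A hypothesis or item with original cost $d\le k$ now pays $dk^t$. One with $d>k$ pays at most $2k^{t+1}\le2dk^t$. So the optimum grows by a factor of at most $2k^t$. It remains to apply the $O(\log n)$-approximations for decision trees with test costs \cite{CLS} and for weighted set cover \cite{Chvatal}, or the $4$-approximation for weighted min-sum set cover \cite{MBMW}.
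\end{proof}

\section{Satisfiability via Games}\label{sec:game}

From now on $\varphi$ is a 3-CNF formula and $n$ bounds its numbers of variables and clauses. Put $\ell=\lceil\log n\rceil$. Fix an integer $p\ge20$ and let $\delta=2/p$. We assume throughout that $n$ is sufficiently large in terms of $\delta$.

The notation $O_\delta(\cdot)$ hides a factor $\delta^{-O(1)}$ with an absolute exponent. A quantity is \emph{polynomial} if it is at most $n^{O_\delta(1)}$. A \emph{word} is a string of $O_\delta(\ell)$ bits. Within one game all words are padded to a common length.

\begin{definition}[Game]
A \emph{game of length $k$} has a set of \emph{tokens}, divided into classes $V_j$, each of polynomial size at least $n$. A challenger and a prover alternate for a constant number of moves, with the challenger moving first and last. A challenge is a word, and the legal challenges depend only on earlier challenges. A reply is any sequence of $k$ words.

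The challenges determine a program of $k$ instructions. Its initial registers hold the words of the replies. Each instruction fills a new one-word register with a specified function of two earlier registers. The last register is read as the \emph{outcome}: accept, reject, or a token. The legal challenges and the programs, including their function tables, must be computable in polynomial time.

A set $S$ of tokens is fixed before the play and is known to both players. The prover wins if the outcome is accept or a token of $S$.
\end{definition}

Shorter replies and programs are padded. Call $S$ \emph{light} if $|S\cap V_j|\le|V_j|^\delta$ for all $j$, and \emph{heavy} if $|S\cap V_j|\ge|V_j|^{1-\delta}$ for some $j$. A game \emph{represents} $\varphi$ if:
\begin{itemize}
\item when $\varphi$ is satisfiable, the prover has a winning strategy for some light $S$;
\item when $\varphi$ is unsatisfiable, the challenger has a winning strategy for every $S$ that is not heavy.
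\end{itemize}

\subsection{Dictionaries}

Let $u$ be polynomial. Take a field $K$ of characteristic two and size $Q$, where $un^{3p}\le Q\le un^{3p+1}$, and a generator $\alpha$ of $K^*$. A \emph{dictionary of capacity $u$} is the token class $V=K^p$. The \emph{tags} of a polynomial $f\in K[\xi]$ of degree less than $n^2$ are
\[
\tg_z(f)=\bigl(f(z),f(\alpha z),\dots,f(\alpha^{p-1}z)\bigr)\in V,\qquad z\in K.
\]
A set $S$ \emph{stores} $f$ if it contains all tags of $f$. It \emph{lists} $f$ if it contains $\tg_z(f)$ for at least half of all $z$. Put $A_0=p(3p+1)$, so that $|V|\le(nu)^{A_0}$. The next proof is the folded Reed--Solomon argument of \cite{GR,GUV}.

\begin{lemma}\label{lem:dict}
Any $u$ polynomials can be stored using at most $|V|^\delta$ tokens. A set $S\subseteq V$ with $|S|<|V|^{1-\delta}$ lists at most $|V|$ polynomials.
\end{lemma}
\begin{proof}
The first claim holds because $uQ\le Q^2=|V|^\delta$. For the second, let $h=\lceil Q^{1-1/p}\rceil$. As $h^p>|S|$, some nonzero polynomial $\Gamma$ in $p$ variables, with individual degrees below $h$, vanishes on $S$. If $f$ is listed, then $\Gamma(f(\xi),f(\alpha\xi),\dots,f(\alpha^{p-1}\xi))$ has at least $Q/2$ roots. Its degree is at most $pn^2Q^{1-1/p}\le pQ/n<Q/2$, so it is zero.

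A root $\theta$ of $\xi^{Q-1}-\alpha$ satisfies $\theta^Q=\alpha\theta$. It therefore has $Q-1$ conjugates over $K$, and $f(\theta)$ determines $f$. Moreover $f(\alpha^j\theta)=f(\theta)^{Q^j}$. Hence $f(\theta)$ is a root of $\Gamma(Z,Z^Q,\dots,Z^{Q^{p-1}})$. Since $h\le Q$, this polynomial is nonzero and has degree less than $Q^p$.
\end{proof}

We identify a bit string of a given length below $n^2$ with the polynomial having those bits as coefficients. Tags are linear, so a tag of a string of $k$ words is computed by $O(k)$ instructions.

\subsection{Two facts on low-degree polynomials}

Let $M$ be the least power of two with $\ell^M\ge n$. Then $2\le M\le\ell$ and $\ell^M<n^2$. Let $F$ be a field of characteristic two and size $q\in[\ell^4,2\ell^4)$, so that $q^M<n^{10}$. For $\mu\le M$, let $\cP_\mu$ be the set of polynomials $F^\mu\to F$ with individual degrees below $\ell$. Their total degree is below $\ell^2$, so two distinct ones differ at more than half of the points.

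Let $V_1$ be a dictionary of capacity $n^{11}$ over a field $K\supseteq F$. Such a field exists because $q\le n$, and $[K:F]=O_\delta(\ell/\log\ell)\le\ell$. For use in $V_1$ we identify $P\in\cP_\mu$ with the univariate polynomial $P(\xi,\xi^\ell,\dots,\xi^{\ell^{\mu-1}})$. This polynomial determines $P$ and has degree below $n^2$.

\begin{lemma}\label{lem:local}
For every $z\in K$ there are at most $pq$ points of $F^\mu$ such that, for $P\in\cP_\mu$, the token $\tg_z(P)$ is a fixed $F$-linear function of the values of $P$ at those points.
\end{lemma}
\begin{proof}
Each of the $p$ entries of the tag is the value of $P$ at a fixed point of $K^\mu$. Let $K=F(\omega)$ and write that point as $\psi(\omega)$, where $\psi\in F[\xi]^\mu$ has degree below $\ell$. The degree of $P\circ\psi$ is below $\ell^3<q$. So $P(\psi(\omega))$ can be interpolated from the values of $P$ on $\psi(F)$.
\end{proof}

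The second fact is a row-versus-column low-degree test in the style of \cite{BFLS}. Put $\gamma=1/(4\ell^3)$ and $X=Y=F^\mu$, where $2\mu\le M$. Suppose that $R_y\in\cP_\mu$ is defined for some $y\in Y$, and $C_x\in\cP_\mu$ for some $x\in X$. A pair $(x,y)$ \emph{matches} if both are defined and $R_y(x)=C_x(y)$. Call $y$ \emph{good} if fewer than $\gamma|X|$ pairs $(x,y)$ fail to match, and \emph{bad} otherwise.

\begin{lemma}\label{lem:glue}
If fewer than $\gamma|Y|$ points are bad, then some $P\in\cP_{2\mu}$ satisfies $P(\cdot,y)=R_y$ for every good $y$.
\end{lemma}
\begin{proof}
A \emph{relation} is an identity $\sum_j\lambda_jC(y_j)=0$ that holds for all $C\in\cP_\mu$. Consider a relation with at most $2\ell^3$ terms in which every $y_j$ is good. For more than half of all $x$ every pair $(x,y_j)$ matches, and then $\sum_j\lambda_jR_{y_j}(x)=\sum_j\lambda_jC_x(y_j)=0$. Consequently
\begin{equation}\label{eq:rel}
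\textstyle\sum_j\lambda_jR_{y_j}=0.
\end{equation}

Fix $\ell^2$ distinct nonzero scalars $s_j\in F$. Since $\ell^2\gamma<1$, a union bound gives, for each $y$, a vector $a\in F^\mu$ such that all points $y+s_ja$ are good. Interpolation gives a relation $C(y)=\sum_j\lambda_jC(y+s_ja)$. Define $\tilde R_y=\sum_j\lambda_jR_{y+s_ja}$. By \eqref{eq:rel}, $\tilde R_y=R_y$ for good $y$.

Substituting these interpolation formulas turns any relation with $\ell+1$ terms into a relation on at most $2\ell^3$ good points. By \eqref{eq:rel}, the map $y\mapsto\tilde R_y$ thus satisfies all relations with $\ell+1$ terms. These include the conditions for having degree below $\ell$ on each axis-parallel line. So $P(x,y)=\tilde R_y(x)$ belongs to $\cP_{2\mu}$.
\end{proof}

\subsection{The initial game}

The challenger will read a polynomial on $F^M$ by repeatedly halving its number of variables. Recursive reading of low-degree functions goes back to the low-error PCPs of \cite{DFKRS}.

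Let $\mu\le M$ be a power of two, and cut $[M]$ into consecutive blocks of length $\mu$. Fixing all coordinates outside one block gives a \emph{box} of dimension $\mu$, which we identify with $F^\mu$. There are at most $2Mq^M\le n^{11}$ boxes in total. A box of dimension $2\mu$ is a product $X\times Y$ with $X=Y=F^\mu$. Its rows $X\times\{y\}$ and columns $\{x\}\times Y$ are again boxes.

We fix three further objects, in this order:
\begin{itemize}
\item seeds $\rho$ from Lemma~\ref{lem:hit}, with density $\gamma$ and error $1/(2n|V_1|^2)$;
\item a dictionary $V_2$ whose capacity is $n^{11}$ times the number of seeds $\rho$;
\item seeds $\sigma$ from Lemma~\ref{lem:hit}, with density $\gamma$ and error $1/(n^{12}|V_2|)$.
\end{itemize}
Both seeds are words, and each selects at most $\ell^5$ elements from any of the sets $F^\mu$ and $K$. The \emph{grid} of a function $f$ in a box $X\times Y$ is the string of its values on $X[\rho]\times Y[\rho]$.

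For a box $v$ and a set $T\subseteq v$, we define a collection $\Read(v,T)$ of \emph{checks} on a function $f\colon F^M\to F$. A check is a program, and it \emph{passes} if its outcome is accept or a token of $S$.

If $v$ has dimension one, then one check tests whether $f|_v\in\cP_1$. For each $z\in K$, another outputs the token of $V_1$ obtained by applying Lemma~\ref{lem:local} to $f|_v$.

Otherwise let $v=X\times Y$. Let $T'$ consist of $T$ and the points required by Lemma~\ref{lem:local} for all $z\in K[\sigma]$. Let $X'$ be the union of $X[\rho]$, $X[\sigma]$ and the projection of $T'$ to $X$, and define $Y'$ likewise. The checks are:
\begin{enumerate}
\item for each tag in $V_2$ of the grid of $f$ in $v$, output that tag;
\item for each $z\in K[\sigma]$, output the token of $V_1$ obtained by applying Lemma~\ref{lem:local} to $f|_v$;
\item all checks of $\Read(X\times\{y\},X'\times\{y\})$ for $y\in Y'$, and of $\Read(\{x\}\times Y,\{x\}\times Y')$ for $x\in X'$.
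\end{enumerate}

Each recursive call increases $|T|$ by at most $\ell^{10}$, and the recursion has depth at most $\log\ell$. If $|T|\le3$ initially, there are therefore $\ell^{O(\log\ell)}$ calls, which together inspect $\ell^{O(\log\ell)}$ values of $f$. There are polynomially many checks, each with $\ell^{O(1)}$ instructions.

\begin{lemma}\label{lem:read}
Suppose that $S$ is not heavy, and let $W_\mu$ be the set of members of $\cP_\mu$ listed in $V_1$. There are seeds $\rho,\sigma$ and, for each dimension above one, a partial map $g\mapsto P_g$ from grids to polynomials with the following property. For every box $v$, set $T\subseteq v$ and function $f$, if all checks of $\Read(v,T)$ pass, then $f$ agrees on $T$ with a member of $W_{\dim v}$. If $\dim v>1$, this member can be taken to be $P_g$, where $g$ is the grid of $f$ in $v$.
\end{lemma}
\begin{proof}
\emph{Choice of $\rho$.} Lemma~\ref{lem:dict} gives $|W_\mu|\le|V_1|$. By a union bound we can fix $\rho$ so that, for every $\mu$, distinct members of $W_\mu$ differ on $F^\mu[\rho]$.

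\emph{Definition of $P_g$.} Fix a dimension $2\mu$ and a grid $g$ listed in $V_2$. For $x\in X[\rho]$, let $C^0_x$ be the member of $W_\mu$ that agrees with $g(x,\cdot)$ on $Y[\rho]$. For $y\in Y$, let $R_y$ be the member of $W_\mu$ with $R_y(x)=C^0_x(y)$ for all $x\in X[\rho]$. Each of these polynomials is either unique or undefined. Define $C_x$ for $x\in X$ symmetrically. If the hypothesis of Lemma~\ref{lem:glue} holds, let $P_g$ be a polynomial given by that lemma.

\emph{Choice of $\sigma$.} For every $\mu$ and every listed $g$, we require:
\begin{enumerate}
\item[(i)] for each bad $y$, some pair $(x,y)$ with $x\in X[\sigma]$ fails to match;
\item[(ii)] if $P_g$ is undefined, then $Y[\sigma]$ contains a bad point;
\item[(iii)] if $P_g$ is defined but not listed, then $\tg_z(P_g)\notin S$ for some $z\in K[\sigma]$.
\end{enumerate}
Each requirement asks that a fixed set of density at least $\gamma$ be hit. There are at most $M|V_2|(q^M+2)<n^{12}|V_2|$ requirements, so some $\sigma$ meets all of them.

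\emph{Induction on the dimension.} In dimension one, the checks say that $f|_v$ belongs to $\cP_1$ and is stored. Now let $v=X\times Y$. By step~1 its grid $g$ is listed. By step~3 and induction, $f$ agrees on each row and each column of $X'\times Y'$ with a member of $W_\mu$. For a column $x\in X[\rho]$ this member must be $C_x^0$. Hence for every row $y\in Y'$ it is $R_y$. Symmetrically, for every column $x\in X'$ it is $C_x$.

All pairs in $X'\times Y'$ therefore match. By (i) every $y\in Y'$ is good, and by (ii) the polynomial $P_g$ is defined. Thus $f=P_g$ on $X'\times Y'$, which contains $T'$. So step~2 outputs the tags of $P_g$, and (iii) shows that $P_g\in W_{2\mu}$.
\end{proof}

\begin{theorem}\label{thm:initial}
The formula $\varphi$ is represented by a game of length $\ell^{O(\log\ell)}$ with two replies and two token classes.
\end{theorem}
\begin{proof}
Fix $H\subseteq F$ of size $\ell$, and identify the variables of $\varphi$ with distinct points of $H^M$. A polynomial $P\in\cP_M$ makes a variable true if it is nonzero at that point. By interpolation, every assignment arises in this way.

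The challenger sends $(\rho,\sigma)$, and the prover replies with a grid $g$ for the box $F^M$. The challenger names a clause, whose variables form a set $T$. The prover replies with the values of a function $f$ on $T$ and on all points inspected by $\Read(F^M,T)$. Finally the challenger selects one check. It is either a check of $\Read(F^M,T)$, or a test that $f$ has grid $g$ and satisfies the clause.

Suppose that $P$ encodes a satisfying assignment. Store in $V_1$ the restrictions of $P$ to all boxes, and in $V_2$ their grids for all $\rho$. This set is light by Lemma~\ref{lem:dict}, and the prover wins by answering according to $P$.

Suppose that $\varphi$ is unsatisfiable and $S$ is not heavy. The challenger uses the seeds of Lemma~\ref{lem:read}. It then names a clause violated by $P_g$, or any clause if $P_g$ is undefined. By the lemma some check fails, and the challenger selects it.
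\end{proof}

\section{Short Replies via Commitments}\label{sec:commit}

\begin{definition}[Commitment]
A \emph{commitment} for vectors $w=(w_1,\dots,w_k)$ of $\beta$-bit words has a set of \emph{keys}, which are words, and a polynomial \emph{capacity} $u$. To each $w$ it assigns a set $D(w)$ of at most $u$ strings, of a fixed length below $n^2$, and a \emph{digest} for each key. For each key and index $i$ it also assigns an \emph{opening}, which is a sequence of strings from $D(w)$. A \emph{decoder} program, depending only on the key and $i$, maps a digest and an opening to a word or rejects. On the digest and opening assigned to $w$ it returns $w_i$. The keys and decoders are computable in polynomial time.

The commitment has \emph{strength} $A$ if every set $\cL$ of at most $(nu)^A$ strings has a \emph{binding} key: for each digest and index, all openings that consist of strings from $\cL$ and are not rejected decode to the same word. It has \emph{cost} $k'$ if digests and openings have at most $k'$ words and decoders have at most $k'$ instructions.
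\end{definition}

\begin{lemma}\label{lem:compile}
Suppose that a game of length $k$ with $r$ replies represents $\varphi$. Suppose also that commitments for $k$ words with cost $k'$ exist for every word length $\beta=O_\delta(\ell)$ and integer strength $A=O_\delta(1)$. Then $\varphi$ is represented by a game of length $O(k')$ with $r+2$ replies and one more token class.
\end{lemma}
\begin{proof}
Let the old game have at most $n^a$ prefixes of challenge sequences, for an integer $a=O_\delta(1)$. Take a commitment of strength $A=(a+1)A_0$, let $u$ be its capacity, and add a dictionary $V$ of capacity $n^au$. Then $|V|\le(nu)^A$.

The challenger attaches a key to its first challenge and otherwise makes the old challenges. The prover sends a digest in place of each reply. After the last old challenge, it sends a digest of the $k$ registers computed by the program. The challenger names an instruction, and the prover sends openings of its two operands and its result. The challenger then chooses one of two endings.
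\begin{enumerate}
\item It selects a string in the openings and a field element $z$. The outcome is the corresponding tag in $V$.
\item The openings are decoded. The outcome is reject if a decoder rejects or the three words violate the instruction. Otherwise it is the decoded outcome if the instruction is the last one, and accept if it is not.
\end{enumerate}
This game has length $O(k')$.

If $\varphi$ is satisfiable, fix a light set and a winning strategy for the old game. Every vector $w$ committed to under this strategy is determined by a prefix of the old challenges. Store all the sets $D(w)$ in $V$. The enlarged token set is light, and the prover wins by answering honestly.

Suppose that $\varphi$ is unsatisfiable and $S$ is not heavy. The set $\cL$ of strings listed in $V$ has size at most $(nu)^A$, and the challenger picks a binding key for it. Each digest now determines a vector: its $i$-th entry is the only word that can be decoded using $\cL$, or zero if there is none. The challenger plays its old winning strategy against these vectors. It then names an instruction that they violate, if one exists. Otherwise the last register holds the true outcome, which is losing for the prover, and the challenger names the last instruction. If the prover's openings contain an unlisted string, the challenger wins by the first ending. Otherwise it wins by the second.
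\end{proof}

\subsection{Commitments via grids}

The first commitment is a hash tree \cite{Merkle} whose hash function is polynomial evaluation.

\begin{lemma}\label{lem:grid}
Let $4\le k\le\ell^{O(\log\ell)}$, $\beta=O_\delta(\ell)$ and $A=O_\delta(1)$. There is a commitment for $k$ words with strength $A$ and cost $k'$, where $\log k'=O_\delta(\sqrt{\log k}\,\log\log k)$.
\end{lemma}
\begin{proof}
Put $d=\lceil\sqrt{\log k}\rceil$, $h=\lceil k^{1/d}\rceil$ and $s=13Ad$. Let $E$ be a field of characteristic two with $n^{1/d}\le|E|<2n^{1/d}$. Then $|E|\ge h^2$. View words as vectors over $E$, and indices as points of $H^d$, where $H\subseteq E$ has size $h$. Extend $w$ to a vector-valued polynomial $P$ on $E^d$ with individual degrees below $h$. Let $D(w)$ consist of the restrictions of $P$ to all axis-parallel lines, each given by $h$ coefficients. We may take $u=n^2$.

A key is a sequence of $s$ elements of $E$, forming a set $Z$. The digest is the restriction of $P$ to $Z^d$. The opening of $(a_1,\dots,a_d)$ has $d$ levels. Level $j$ consists of the restrictions to the lines
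\[
(z_1,\dots,z_{j-1},\,*\,,a_{j+1},\dots,a_d),\qquad z_1,\dots,z_{j-1}\in Z.
\]
The decoder compares the values of these polynomials at $*\in Z$ with the digest if $j=d$. If $j<d$, it compares them with the values that level $j+1$ gives to the same points. If all comparisons succeed, it outputs the value of level one at $a_1$. The cost is $O(ds^dh)$, as required.

Let $|\cL|\le n^{3A}$. Two distinct members of $\cL$ agree on a random key with probability at most $(h/|E|)^s\le n^{-13A/2}$. So some key separates all pairs in $\cL$. For this key the digest determines level $d$, and each level determines the one below it. The key is therefore binding.
\end{proof}

\subsection{Commitments via induced matchings}

No constant number of applications of Lemma~\ref{lem:grid} gives constant cost. For the last step we adapt the induced matchings of Fischer et al.\ \cite{FLNRRS} so that each covers almost all of one side. Adding up messages along such a graph is an idea familiar from coded caching \cite{STD}.

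\begin{lemma}\label{lem:rs}
Let $C\ge3$ and $k\ge2$ be integers, and $s=\lceil\log k\rceil$. One can construct a set $G$ of size $(Cs)^{4^Cs}$, a set $I$ of size at most $C|G|$, maps $\pi_i\colon I\to G$, and subsets $I_i\subseteq I$ and $J_i\subseteq G$ for $i\in[k]$, such that:
\begin{enumerate}
\item[(i)] $\pi_i$ maps $I_i$ bijectively onto $J_i$, and $|J_i|=(1-2/C)|G|$;
\item[(ii)] $\pi_{i'}(I_i)\cap J_i=\emptyset$ whenever $i'\ne i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Greedily choose strings in $[4^C]^s$ that pairwise agree in at most $s/C$ positions. Each choice excludes at most a fraction $2^s(4^C)^{-s/C}=2^{-s}$ of all strings, so we obtain $k$ of them. Writing each letter as a unit vector gives $v_1,\dots,v_k\in\{0,1\}^{4^Cs}$ with $\langle v_i,v_i\rangle=s$ and $\langle v_i,v_{i'}\rangle\le s/C$ for $i'\ne i$.

Let $G=\mathbb Z_{Cs}^{4^Cs}$, $I=G\times\{2,\dots,C-1\}$ and $\pi_i(g,j)=g+jv_i$. For $0\le j<C$, let $G_{i,j}$ consist of the $g$ with $\langle g,v_i\rangle\bmod Cs\in[js,(j+1)s)$. For each $i$ these sets split $G$ into $C$ equal parts. Put
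\[
I_i=G_{i,0}\times\{2,\dots,C-1\},\qquad J_i=G\setminus(G_{i,0}\cup G_{i,1}).
\]
Adding $jv_i$ maps $G_{i,0}$ onto $G_{i,j}$, which gives (i). Adding $jv_{i'}$ raises the inner product with $v_i$ by at most $s$. It therefore maps $G_{i,0}$ into $G_{i,0}\cup G_{i,1}$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:const}
Let $1\le\log k\le(\log\ell)^{2/3}$, $\beta=O_\delta(\ell)$ and $A=O_\delta(1)$. There is a commitment for $k$ words with strength $A$ and cost one.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rs} with $C=20A$. For large $n$ we have $|G|\le\sqrt\ell$. Let $b$ be the least multiple of $|G|$ with $b\ge\max\{4\beta,C\ell\}$, and let $E$ be the field of size $2^{b/|G|}$. Since $|E|\ge|G|$, a Reed--Solomon code of dimension $\lceil|G|/4\rceil$ encodes each $\beta$-bit word $a$ as a function $c_a\colon G\to E$. Distinct codewords agree at fewer than $|G|/4$ points.

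A key is a function $x\colon G\to E$, which has $b$ bits. The digest of $w$ is the function
\[
\Delta(e)=\sum_{i=1}^k c_{w_i}(\pi_i(e))\,x(\pi_i(e)),\qquad e\in I.
\]
It has at most $Cb=O_\delta(\ell)$ bits. The opening of index $i$ is the single string $(w_i,y)$, where $y(e)$, for $e\in I_i$, is the same sum with its $i$-th term omitted. The decoder accepts $(a,y)$ and returns $a$ if
\begin{equation}\label{eq:dec}
\Delta(e)=y(e)+c_a(\pi_i(e))\,x(\pi_i(e))\qquad\text{for all }e\in I_i.
\end{equation}
The digest and the opening are single words, so the decoder is one instruction.

\emph{Capacity.} Let $D(w)$ contain the openings for all indices and keys. By Lemma~\ref{lem:rs}(ii), the opening of index $i$ depends on $x$ only outside $J_i$. Hence we may take $u=k2^{2b/C}$. As $k\le n\le2^{b/C}$, we have $nu\le2^{4b/C}$.

\emph{Strength.} Let $|\cL|\le(nu)^A\le2^{4Ab/C}$. Fix $i$ and two strings $(a,y),(a',y')\in\cL$ with $a\ne a'$. If both satisfy \eqref{eq:dec} for some digest, then
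\[
(c_a-c_{a'})(\pi_i(e))\,x(\pi_i(e))=y'(e)-y(e)\qquad\text{for all }e\in I_i.
\]
By Lemma~\ref{lem:rs}(i), these equations prescribe $x$ on at least $(1-2/C-1/4)|G|\ge|G|/2$ points. A random key satisfies them with probability at most $2^{-b/2}$. Summing over $i$ and over pairs of strings gives at most $2^{(8A+1)b/C-b/2}<1$. So a binding key exists.
\end{proof}

\begin{theorem}\label{thm:short}
The formula $\varphi$ is represented by a game of length $O(1)$ with eight replies and five token classes.
\end{theorem}
\begin{proof}
Put $\lambda=\log\ell$. The game of Theorem~\ref{thm:initial} has length $k$ with $\log k=O(\lambda^2)$. Lemmas~\ref{lem:compile} and~\ref{lem:grid} reduce $\log k$ to $O_\delta(\lambda\log\lambda)$. A second application reduces it to $O_\delta(\sqrt\lambda\log^{3/2}\lambda)\le\lambda^{2/3}$. Finally apply Lemmas~\ref{lem:compile} and~\ref{lem:const}.
\end{proof}

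\section{Hardness}\label{sec:hard}

\subsection{AND/OR precedence constraints}

Every play of the game in Theorem~\ref{thm:short} has $O_\delta(\ell)$ bits. Write out its game tree, with AND gates for the challenger, OR gates for the prover, and one input for each token. Then eliminate the constant leaves. The result is a monotone circuit $\Phi$ of depth $17$ with $N_0=n^{O_\delta(1)}$ gates and inputs. It accepts $S$ exactly when the prover has a winning strategy for $S$.

If $\Phi$ simplifies to a constant, then we have decided $\varphi$. In that case the reduction below outputs one large OR gate if $\varphi$ is satisfiable, and one large AND gate if it is not. So assume that this does not happen.

The five token classes have very different sizes. When composing $\Phi$ with itself, we compensate by placing smaller circuits under the larger classes.

\begin{theorem}\label{thm:gap}
For fixed $\delta$, one can map $\varphi$ in polynomial time to an AND/OR graph with $m$ nodes, height $\delta^{-O(1)}$ and a distinguished output node, such that:
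\begin{itemize}
\item if $\varphi$ is satisfiable, some feasible set of at most $m^{2\delta}$ nodes contains the output;
\item otherwise, every feasible set containing the output has at least $m^{1-2\delta}$ sources.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Construction.} We define a circuit $\Psi_B$ for each $B>0$. If $B\le1$, it is a single source. If $B>1$, take a copy of $\Phi$, label it $B$, and replace each input of class $V_j$ by the output of a fresh copy of $\Psi_{B/|V_j|}$. The reduction outputs $\Psi_B$ for $B=N_0^{\,p}$. Thus $N_0=B^{\delta/2}$.

\textbf{Size and height.} Since $|V_j|\ge n$, there are at most $R=\lceil\log B/\log n\rceil=\delta^{-O(1)}$ levels of copies of $\Phi$. So the height is at most $17R$. Below a copy with label $B'$, the labels of the next copies sum to at most $5B'$. All labels exceed one, so there are at most $5^RB$ copies. For large $n$ we have $5^RN_0\le B^\delta$, and hence $m\le B^{1+\delta}$. By induction $\Psi_B$ has at least $B$ sources, so $m\ge B$.

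\textbf{Case 1: $\varphi$ is satisfiable.} Fix a light set $S$ accepted by $\Phi$. Starting at the top, take in each visited copy the inputs in $S$ and the gates that $S$ makes true, and visit the copies attached to those inputs. This gives a feasible set. Below a visited copy with label $B'$, the $\delta$-th powers of the next visited labels sum to at most
\[
\sum_{j=1}^5|V_j|^\delta\bigl(B'/|V_j|\bigr)^\delta=5(B')^\delta.
\]
So at most $5^RB^\delta$ copies are visited. The feasible set has at most $5^RB^\delta N_0\le B^{2\delta}\le m^{2\delta}$ nodes.

\textbf{Case 2: $\varphi$ is unsatisfiable.} We show by induction that satisfying $\Psi_{B'}$ requires at least $(B')^{1-\delta}$ sources. This is clear for $B'\le1$. For $B'>1$, the true inputs of the top copy form a heavy set. For some $j$, therefore, at least $|V_j|^{1-\delta}$ disjoint copies of $\Psi_{B'/|V_j|}$ are satisfied. Together they use at least
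\[
|V_j|^{1-\delta}\bigl(B'/|V_j|\bigr)^{1-\delta}=(B')^{1-\delta}
\]
sources. The sources of a feasible set containing the output satisfy $\Psi_B$, and $B^{1-\delta}\ge m^{(1-\delta)/(1+\delta)}\ge m^{1-2\delta}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:mmsa}]
Take the graph of Theorem~\ref{thm:gap}. For the decision tree problems use two hypotheses, which only the output node distinguishes. For the covering problems use two items, which only the output node covers. The optimum is the least size of a feasible set containing the output, or twice that size for the two sum objectives. The gap is $m^{1-4\delta}$.

For $\MMSA$, use the same graph as a circuit, and insert unary gates so that its layers alternate and all inputs have equal depth. For fixed $\delta$ this gives $N=O(m)$, and the gap is at least $N^{1-5\delta}$.

In both cases the height is at most $\delta^{-a}$ for an absolute constant $a$. Given a large $t$, choose $p=\lfloor t^{1/a}\rfloor$, so that the height is at most $t$. Then $5\delta<t^{-c}$ for $c=1/(2a)$.
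\end{proof}

\subsection{Partial orders}

A partial order is an AND/OR graph without OR nodes. The two budgeted problems of \cite{SD} ask for a feasible family of at most $b$ sets. In \textsc{b-PCSC} one maximizes the number of covered items, and in \textsc{b-MDPCS} the number of covered items per chosen set. Because the budget is strict, standard error reduction is enough to give a polynomial gap.

\begin{theorem}\label{thm:budget}
For some $c>0$, both \textnormal{\textsc{b-PCSC}} and \textnormal{\textsc{b-MDPCS}} are NP-hard to approximate within $m^c$ on partial orders of height one.
\end{theorem}
\begin{proof}
Consider formulas with $n$ variables in which each clause has three distinct variables and each variable occurs in five clauses. For some $\epsilon>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\epsilon$ fraction of the clauses \cite{Feige}.

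A set of literals \emph{serves} a clause if it contains a satisfying assignment to the clause's three variables. We claim that in the negative case any set of at most $n$ literals leaves an $\epsilon/4$ fraction of the $5n/3$ clauses unserved. If $d$ variables have neither literal in the set, then at most $d$ have both. So at least $\max\{5d/3,\,5\epsilon n/3-5d\}\ge5\epsilon n/12$ clauses are unserved.

Apply Lemma~\ref{lem:hit} to the clauses, with density $\epsilon/4$ and error $n^{-2}$. The items are the $L=n^{O(1)}$ seeds. For each literal create $L+1$ empty sets. For each seed $\rho$, and each satisfying assignment to the variables of its $O(\log n)$ clauses, create the set $\{\rho\}$. It is preceded by all sets of all literals in that assignment. Put $b=(L+1)n+L$. Then $m=n^{O(1)}$.

A satisfying assignment gives a family that covers all $L$ items, with density at least $L/((L+1)(n+1))$. In the negative case, a family within the budget contains all sets of at most $n$ literals. It therefore covers at most $L/n^2$ items. If it covers anything, it has more than $L+1$ sets, so its density is at most $L/((L+1)n^2)$. Both gaps are at least $n/2$.
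\end{proof}

\section{Conclusions and open problems}

Unless $\mathrm{P}=\mathrm{NP}$, the approximation exponent for decision trees and coverings with AND/OR constraints of height $t$ lies between $1-t^{-c}$ and $1-1/(t+1)$. We have not optimized $c$. Is the true exponent $1-\Theta(1/t)$? For $\MMSA_t$, where gates are free, a wider gap remains between our lower bound and the algorithm of \cite{CMV}.

The question of \cite{SD} for partial orders is not settled for the four minimization problems. A covering instance on a partial order has a single layer of OR gates, namely the choice of a set for each item. In our terms, it calls for a game with only one reply, whereas Theorem~\ref{thm:short} uses eight.

\end{document}
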